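# Optimal Approximation of ℓ₁-Contractive Problems Beyond the Fast-Lipschitz Threshold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fast-Lipschitz (F-Lipschitz) optimization gives conditions under which the fixed point of the constraints $x\preceq F(x)$ maximizes an increasing objective. This paper determines what can be guaranteed when they fail. It is assumed that $F$ maps a box into itself and is a contraction of modulus $\alpha$ in the 1-norm, and that the objective vanishes at the lower corner of the box and has slopes in $[\delta,\Delta]$. Let $\kappa=\Delta/\delta$ and $R=\kappa\alpha/(1-\alpha)$. The known qualifying condition for couplings of arbitrary sign is $R\le1$. For $R>1$, it is shown that the better of the two fixed points $x^1=F(x^1)$ and $x^2=(F(x^2)-x^1)^+$ is within the factor
$$R-\frac{(R-1)^2}{2R+\kappa-1}$$
of the optimum. For subadditive objectives, including linear ones, the factor improves to $1+(R-1/R)/2$. For all rational $\alpha$ and $\kappa$ with $R>1$, both factors are the best possible: any smaller constant requires exponentially many function evaluations, and is NP-hard to achieve on explicit instances. For nonincreasing constraints and subadditive objectives, further fixed points give a factor logarithmic in $\kappa$, which is optimal up to an absolute constant. For cost minimization with $R>1$, the first fixed point already attains the best possible factor, which is $R$.

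**Keywords:** Fast-Lipschitz Optimization; Non-convex Optimization; Distributed Optimization; Approximation Algorithms; Wireless Sensor Networks.

## 1. INTRODUCTION

Nodes of a wireless sensor network can afford little computation and even less communication. Fixed point iterations suit them well, because each node only evaluates its own constraint and no multipliers are exchanged. Such iterations underlie the interference function theory of power control [5, 6].

Fischione and Jönsson [1] introduced F-Lipschitz optimization to certify that the limit of these iterations solves an optimization problem; see also [2]. Suppose that the partial derivatives of the objective lie in $[\delta,\Delta]$ and that the constraints have Lipschitz modulus $\alpha$ in the 1-norm. For couplings of arbitrary sign, their qualifying condition [1, Eq. (3.2h)] is
$$\alpha\le\frac{\delta}{\delta+\Delta}.\tag{1.1}$$
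More general conditions were given in [3] and applied to power control in [4]. For nonincreasing constraints, those of [3] cover the range $\alpha<\delta/\Delta$. These are all sufficient conditions for exact optimality, and they give no guarantee once they are violated. The conclusions of [1] suggest studying the loss incurred by approximating a problem by an F-Lipschitz one.

In this paper we ask a different question. When the constraints are contractive but (1.1) fails, the iteration still converges to a feasible point. *Is that point still the best that a fast algorithm can guarantee, and if not, what is?* We are not aware of earlier work on this question.

We answer it for 1-norm contractions of a box, with the objective measured from the lower corner. The fixed point can be improved upon by running the iteration once more, with every node subtracting the value that it obtained in the first run. We compute the exact approximation ratio of this method. We then prove that no centralized algorithm has a better constant ratio, unless it makes exponentially many queries or, for explicit instances, P = NP. We also find the best ratio for cost minimization and, up to a factor of six, for nonincreasing constraints with subadditive objectives. The lower bounds are stated for rational parameters.

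Our methods have antecedents in submodular maximization. Solving a second problem on what a first solution leaves over is used in [7, 8]. Hiding a random set from an oracle algorithm follows [9]. Replacing the hidden set by a codeword to obtain NP-hardness is in the spirit of [10, 11], and we use the biased long code of [12]. The problems considered here need not be submodular, and their difficulty comes from the non-convex feasible set.

Section 2 gives two motivating examples. Section 3 contains the definitions and results, which are applied to the examples in Section 4. Section 5 concludes, and the longer proofs are in the Appendix.

### 1.1 Notation

The symbol $\|\cdot\|$ always denotes the 1-norm. The order $\preceq$, the minimum and maximum of vectors, and $x^+=\max(x,0)$ are element-wise. The vector of ones is $\mathbf 1$. A function has *slopes* in an interval if all its difference quotients along coordinate directions lie in that interval. The optimal value of a problem is denoted by $\mathrm{OPT}$.

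## 2. MOTIVATING EXAMPLES

### 2.1 Rate Allocation with Cooperation and Interference

Let $x_i\in[0,\bar x_i]$ be the rate of node $i$. The traffic of node $j$ may lower the rate available to node $i$ through interference, or raise it through relaying or energy transfer. A simple model is
$$\max_x\ \sum_i w_ix_i\quad\text{s.t.}\quad 0\le x_i\le\min\Big\{\bar x_i,\Big(c_i+\sum_j a_{ij}x_j\Big)^+\Big\},\tag{2.1}$$
where $w_i>0$ and the $a_{ij}$ have either sign. The feasible set is in general non-convex, because a silent node tolerates any interference. Even with equal weights, (1.1) requires $\alpha\le1/2$, whereas the iteration converges for every $\alpha<1$.

### 2.2 Radio Power Allocation

In the intermodulation model of [1], the powers $P_i\in[P_{\min},P_{\max}]$ must satisfy
$$P_i\ge \mathcal I_i(P):=\frac{S_{\min}}{G_{ii}}\Big(\nu_i+\sum_{k\ne i}G_{ik}P_k+\sum_{k\ne i}M_{ik}P_i^2P_k^2\Big).\tag{2.2}$$
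Here $S_{\min}$ is the target signal quality, $\nu_i$ is the noise, $G_{ik}$ are the channel gains, and the coefficients $M_{ik}$ have either sign. When $\mathcal I$ is not monotone, the fixed point may waste power, and one would like to know how much.

## 3. OPTIMIZATION BEYOND THE QUALIFYING CONDITIONS

**Definition 3.1 (Contractive problem).** *Let $\mathscr D=\prod_{i=1}^n[0,\bar x_i]$ and $0\le l\le n$. Consider*
$$\begin{aligned}\max_{x\in\mathscr D}\quad&f_0(x)\\ \text{s.t.}\quad&x_i\le F_i(x),\quad i=1,\dots,l,\\&x_i=F_i(x),\quad i=l+1,\dots,n.\end{aligned}\tag{3.1}$$
*Let $0<\alpha<1$ and $1\le\sigma\le\kappa$. The problem belongs to the class $\mathcal P(\alpha,\kappa,\sigma)$ if $F(\mathscr D)\subseteq\mathscr D$, $f_0(0)=0$, and, for some $\delta>0$ and $\Delta=\kappa\delta$,*
$$\|F(x)-F(y)\|\le\alpha\|x-y\|,\tag{3.2a}$$
$$\delta\|s\|\le f_0(x+s)-f_0(x)\le\Delta\|s\|,\tag{3.2b}$$
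$$f_0(x+s)-f_0(x)\le\sigma f_0(s),\tag{3.2c}$$
*whenever $x,y,s,x+s\in\mathscr D$.*

The assumption $F(\mathscr D)\subseteq\mathscr D$ is the one made in [3, 4]. Differentiability is not needed. Property (3.2b) implies that $f_0$ is $\Delta$-Lipschitz, as one sees by comparing $x$ and $y$ with $\max(x,y)$.

For $\sigma=\kappa$, property (3.2c) follows from (3.2b) and is no restriction. For $\sigma=1$, it says that $f_0$ is subadditive, as linear objectives and sums of concave node utilities are.

We write
$$r=\frac{\alpha}{1-\alpha},\qquad R=\kappa r,$$
so that (1.1) reads $R\le1$.

**Definition 3.2 (Layers).** *The layers $x^1,x^2,\dots\in\mathscr D$ of problem (3.1) are defined successively by*
$$x^j_i=\Big(F_i(x^j)-\sum_{k<j}x^k_i\Big)^+\quad(i\le l),\qquad x^j_i=F_i(x^j)\quad(i>l).\tag{3.3}$$

The right-hand side is an $\alpha$-contraction of $\mathscr D$, so each layer exists and is unique. Each layer is feasible because $F\succeq0$. The first is the usual fixed point $x^1=F(x^1)$. The layers do not depend on the objective.

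### 3.1 The Guarantee of Two Layers

The following is the main positive result.

**Theorem 3.3.** *Every problem in $\mathcal P(\alpha,\kappa,\sigma)$ satisfies $\mathrm{OPT}\le\max\{1,R\}\,f_0(x^1)$. If $R>1$, let*
$$p=\frac{R-1}{2R+\sigma-1},\qquad\Gamma=(1-p)R+p=R-\frac{(R-1)^2}{2R+\sigma-1}.\tag{3.4}$$
*Then*
$$\mathrm{OPT}\le(1-p)R\,f_0(x^1)+p\,f_0(x^2)\le\Gamma\max\{f_0(x^1),f_0(x^2)\}.\tag{3.5}$$

PROOF. See Appendix A.1. □

The case $R\le1$ recovers the optimality of the fixed point under (1.1), which is due to [1]. For $\sigma=1$ we have $\Gamma=1+(R-1/R)/2$. The gain over $R$ is of second order just above the threshold, and it approaches a factor of two as $R\to\infty$ with $\sigma$ fixed.

The network does not have to compare the two objective values.

**Corollary 3.4.** *Let $R>1$, and let the objective be vector valued, with each component giving a problem in $\mathcal P(\alpha,\kappa,\sigma)$. Operate at $x^2$ for a fraction $p/\Gamma$ of the time and at $x^1$ otherwise. Then the time average of every component is at least $1/\Gamma$ times the maximum of that component over the feasible set.*

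PROOF. Divide the first inequality in (3.5) by $\Gamma$ and apply it to each component. □

### 3.2 Nonincreasing Constraints

The factor $\Gamma$ grows linearly in $\kappa$. When the nodes only interfere with each other and the objective is subadditive, more layers make this dependence logarithmic. Let
$$\Lambda=\frac{\ln\kappa}{\ln(1+1/\alpha)}.$$

**Theorem 3.5.** *Consider a problem in $\mathcal P(\alpha,\kappa,1)$ with $l=n$ and $F$ nonincreasing. With $J=\lceil\Lambda\rceil+1$,*
$$\mathrm{OPT}\le(\Lambda+3)\max_{j\le J}f_0(x^j).$$

PROOF. Let $S_0=0$, $S_j=x^1+\dots+x^j$ and $e_j=F(0)-S_j$. By (3.3), $S_j=\max(S_{j-1},F(x^j))$. Since $F(x^j)\preceq F(0)$, induction gives $0\preceq e_j\preceq F(0)-F(x^j)$ for $j\ge1$. Hence
$$\|e_j\|\le\alpha\|x^j\|=\alpha(\|e_{j-1}\|-\|e_j\|).$$
It follows that $\|e_J\|\le(1+1/\alpha)^{-(J-1)}\|e_1\|\le\alpha\|x^1\|/\kappa$. Every feasible $y$ satisfies $y\preceq F(y)\preceq F(0)$. By subadditivity,
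$$f_0(y)\le f_0(S_J)+\Delta\|e_J\|\le\sum_{j\le J}f_0(x^j)+\alpha f_0(x^1).$$
Finally, $J+\alpha\le\Lambda+3$. □

### 3.3 Problems in Minimization Form

Power control leads to problems of the form
$$\min_{x\in\mathscr D}\ f_0(x)\quad\text{s.t.}\quad x\succeq F(x).\tag{3.6}$$
A change of sign turns (3.6) into a maximization problem, but it does not preserve approximation ratios. This form therefore needs its own statement.

**Proposition 3.6.** *Let $F$ and $f_0$ be as in Definition 3.1. For problem (3.6), $f_0(x^1)\le\max\{1,R\}\,\mathrm{OPT}$.*

PROOF. Let $y$ be feasible and let $m=\min(y,x^1)$. Since $F(y)\preceq y$,
$$\|x^1-m\|\le\|F(x^1)-F(y)\|\le\alpha(\|x^1-m\|+\|y-m\|).$$
Thus $\|x^1-m\|\le r\|y-m\|$. By (3.2b),
$$f_0(x^1)\le f_0(m)+R\,(f_0(y)-f_0(m))\le\max\{1,R\}f_0(y).\qquad\square$$

### 3.4 Distributed Computation

To compute a layer, node $i$ needs only the current value of $F_i$ and the sum of its own earlier values. If $F$ is also contractive in the max norm, as assumed in [1], then so is the map in (3.3), and each layer can be computed asynchronously [13]. In the synchronous case, a small margin gives exact feasibility after finitely many steps.

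**Proposition 3.7.** *Consider a problem in $\mathcal P(\alpha,\kappa,\sigma)$ with $l=n$. Given $J\ge1$ and $0<\varepsilon<1$, let*
$$\theta=\frac{\varepsilon(1-\alpha)^J}{2^{J+1}\kappa(n+1)},\qquad\tau=\theta\|F(0)\|,\qquad T=\Big\lceil\frac{\ln(2/\theta)}{1-\alpha}\Big\rceil.$$
*For $j=1,\dots,J$, let $\hat x^j=x(T)$, where $x(0)=0$ and*
$$x(t+1)=\Big(F(x(t))-\sum_{k<j}\hat x^k-\tau\mathbf 1\Big)^+.$$
*Then $\hat x^j$ is feasible and $|f_0(\hat x^j)-f_0(x^j)|\le\varepsilon f_0(x^1)$. The same holds for problem (3.6), with $J=1$ and $x(t+1)=\min(\bar x,F(x(t))+\tau\mathbf 1)$.*

PROOF. See Appendix A.2. □

For fixed $\alpha$ and $\kappa$ and inequality constraints, each of the ratios above is therefore attained, up to a factor $1/(1-\varepsilon)$, with $O(\ln(2n/\varepsilon))$ evaluations of $F$.

### 3.5 Computational Complexity

We now compare these guarantees with those of arbitrary centralized algorithms. A *$c$-approximation* is a feasible point whose value is within a factor $c$ of the optimum. A *query* returns the values and all derivatives of $f_0$ and $F$ at a point of $\mathscr D$.

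**Definition 3.8 (Barrier).** *A number $C$ is a barrier for a class of problems if both of the following hold whenever $1\le c<C$.*

1. *There is $\gamma>0$ such that, for infinitely many $n$, every randomized algorithm making at most $e^{\gamma n}$ queries returns a $c$-approximation with probability at most $e^{-\gamma n}$ on some infinitely differentiable instance with $n$ variables.*
2. *Finding a $c$-approximation is NP-hard for piecewise linear instances given by explicit formulas with rational coefficients.*

**Theorem 3.9.** *Let $\alpha,\kappa,\sigma$ be rational. The following hold even when $l=n$ and $F$ is also contractive in the max norm.*

*(a) If $R>1$, then $\Gamma$ is a barrier for $\mathcal P(\alpha,\kappa,\sigma)$. For $\sigma=1$, linear objectives suffice.*

*(b) For every rational $p\in(0,1)$, the number*
$$1+p\left\lfloor\frac{\ln\kappa}{\ln\big(1+\frac1{\alpha(1-p)}\big)}\right\rfloor$$
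*is a barrier for the problems in $\mathcal P(\alpha,\kappa,1)$ with nonincreasing $F$ and linear objective.*

*(c) If $R>1$, then $R$ is a barrier for the problems (3.6) with parameters $\alpha,\kappa$ and linear objective.*

PROOF. See Appendix A.3. □

Parts (a) and (c) match Theorem 3.3 and Proposition 3.6 exactly. In particular, further layers, restarts or Lagrangian steps cannot improve the worst-case ratio $\Gamma$ at polynomial cost.

In part (b), the choice $p=1/2$ gives at least $(\Lambda+2)/4$, because $1+2/\alpha\le(1+1/\alpha)^2$. Theorem 3.5 is thus optimal within a factor of six. Taking $p$ close to one shows that it is asymptotically exact when $\alpha\to0$ and $\Lambda\to\infty$.

## 4. EXAMPLES OF APPLICATIONS

We apply the positive results to the models of Section 2. Theorem 3.9 concerns the full classes, and we do not claim that these particular models attain its bounds.

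### 4.1 Rate Allocation

Suppose that $\alpha=\max_j\sum_i|a_{ij}|$ lies in $(0,1)$. Then (2.1) belongs to $\mathcal P(\alpha,\kappa,1)$ with $\kappa=\max_iw_i/\min_iw_i$.

For instance, let node 1 disturb two nodes that support each other. We maximize $x_1+x_2+x_3$ on $[0,2]^3$ subject to
$$x_1\le1,\qquad x_2\le\big(\tfrac3{10}-\tfrac38x_1+\tfrac34x_3\big)^+,\qquad x_3\le\big(\tfrac3{10}-\tfrac38x_1+\tfrac34x_2\big)^+.$$
Here $\alpha=3/4$, $R=3$ and $\Gamma=7/3$. The fixed point $x^1=(1,0,0)$ has value 1. It is a strict local maximum, because $F_2$ and $F_3$ vanish near it, so local ascent cannot leave it.

The second layer is $x^2=(0,1.2,1.2)$, with value 2.4. This is the global optimum. Indeed, a feasible point with $\max\{x_2,x_3\}>0$ satisfies $\max\{x_2,x_3\}\le1.2-1.5x_1$, so its value is at most $2.4-2x_1$. As the constant $3/10$ is increased to $3/8$, the ratio of the fixed point tends to $R=3$.

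### 4.2 Radio Power Allocation

Suppose that $\mathcal I(P)\preceq P_{\max}\mathbf 1$ on the box of admissible powers. Put $x=P-P_{\min}\mathbf 1$ and $F(x)=(\mathcal I(P)-P_{\min}\mathbf 1)^+$. Differentiating (2.2) shows that (3.2a) holds with
$$\alpha=S_{\min}\max_k\sum_{i\ne k}\Big(\frac{G_{ik}+2|M_{ik}|P_{\max}^3}{G_{ii}}+\frac{2|M_{ki}|P_{\max}^3}{G_{kk}}\Big).$$
If $\alpha<1$, Proposition 3.6 applies with $f_0(x)=\|x\|$. The total power at the fixed point is then at most $\max\{1,\alpha/(1-\alpha)\}$ times the minimum, whatever the signs of the $M_{ik}$.

## 5. CONCLUSIONS AND FUTURE WORK

For 1-norm contractions of a box, the qualifying condition (1.1) marks the point where an explicit curve of optimal approximation ratios leaves the value one. Beyond it, fixed point iterations still give the best worst-case guarantee available to efficient algorithms. Maximization needs two of them, and minimization needs one.

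Two questions remain open. For nonincreasing constraints, we have determined the best ratio only for subadditive objectives and only up to a constant factor. Also, the NP-hardness in Theorem 3.9(a) persists on networks of bounded degree (Remark A.4), but our degree bound grows as the ratio approaches $\Gamma$. Better ratios may be possible for a fixed small degree.

## 6. REFERENCES

[1] C. Fischione and U. Jönsson, "Fast-Lipschitz optimization with wireless sensor networks applications," in *ACM/IEEE IPSN*, 2011.

[2] C. Fischione, "Fast-Lipschitz optimization with wireless sensor networks applications," *IEEE Transactions on Automatic Control*, vol. 56, 2011.

[3] M. Jakobsson, C. Fischione, and P. C. Weeraddana, "Extensions of Fast-Lipschitz optimization," arXiv:1309.0462.

[4] M. Jakobsson and C. Fischione, "Optimality of radio power control via Fast-Lipschitz optimization," arXiv:1404.4947.

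[5] R. D. Yates, "A framework for uplink power control in cellular radio systems," *IEEE Journal on Selected Areas in Communications*, vol. 13, 1995.

[6] H. R. Feyzmahdavian, M. Johansson, and T. Charalambous, "Contractive interference functions and rates of convergence of distributed power control laws," arXiv:1201.3740.

[7] J. Lee, V. S. Mirrokni, V. Nagarajan, and M. Sviridenko, "Non-monotone submodular maximization under matroid and knapsack constraints," in *ACM STOC*, 2009.

[8] A. Bian, K. Y. Levy, A. Krause, and J. M. Buhmann, "Continuous DR-submodular maximization: Structure and algorithms," in *NIPS*, 2017.

[9] U. Feige, V. S. Mirrokni, and J. Vondrák, "Maximizing non-monotone submodular functions," *SIAM Journal on Computing*, vol. 40, 2011.

[10] U. Feige, "A threshold of ln n for approximating set cover," *Journal of the ACM*, vol. 45, 1998.

[11] S. Dobzinski and J. Vondrák, "From query complexity to computational complexity," in *ACM STOC*, 2012.

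[12] I. Dinur and S. Safra, "On the hardness of approximating minimum vertex cover," *Annals of Mathematics*, vol. 162, 2005.

[13] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Athena Scientific, 1997.

[14] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, 1963.

[15] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *Journal of the ACM*, vol. 45, 1998.

[16] R. Raz, "A parallel repetition theorem," *SIAM Journal on Computing*, vol. 27, 1998.

## APPENDIX

### A.1 Proof of Theorem 3.3

Let $y$ be feasible. Write $a=x^1$, $x=x^2$, $z=F(y)$, $w=F(x)$ and $m=\min(y,a)$. Let $s_i=m_i$ for $i\le l$ and $s_i=0$ for $i>l$. Fix $b\in[0,1]$. We first show that, for every $i$,
$$(y_i-m_i)+b\,|y_i-s_i-x_i|\le|z_i-a_i|+b\,|z_i-w_i|.\tag{A.1}$$

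For $i>l$ this is immediate from $z_i=y_i$ and $w_i=x_i$.

For $i\le l$, put $v=(y_i-a_i)^+=y_i-m_i$ and $\zeta=(z_i-a_i)^+$. Feasibility gives $\zeta\ge v$. Since $x_i=(w_i-a_i)^+$ and the positive part is 1-Lipschitz, $|z_i-w_i|\ge|\zeta-x_i|$. The right-hand side of (A.1) is therefore at least
$$v+(\zeta-v)+b|\zeta-x_i|\ \ge\ v+b\big(|\zeta-v|+|\zeta-x_i|\big)\ \ge\ v+b|v-x_i|.$$
This proves (A.1).

Let $d=\|y-s-x\|$. We have
$$\|y-a\|=\|y-m\|+\|a-m\|,\qquad\|y-x\|\le d+\|m\|.$$
Summing (A.1) over $i$ and using (3.2a) with $a=F(a)$ gives
$$\|y-m\|+bd\le\alpha\big(\|y-m\|+\|a-m\|\big)+\alpha b\big(d+\|m\|\big).$$
Hence $\|y-m\|+bd\le r(\|a-m\|+b\|m\|)$. Since $\Delta r=R\delta$, property (3.2b) yields
$$\Delta\big(\|y-m\|+bd\big)\le R\big(f_0(a)-f_0(m)+bf_0(m)\big).\tag{A.2}$$

Next, we bound $f_0(y)$ in two ways, the second by (3.2c):
$$f_0(y)\le f_0(m)+\Delta\|y-m\|,$$
$$f_0(y)\le f_0(y-s)+\sigma f_0(s)\le f_0(x)+\Delta d+\sigma f_0(m).$$
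Adding $b$ times the second bound to the first and applying (A.2), we obtain
$$(1+b)f_0(y)\le Rf_0(a)+bf_0(x)+\big(1-R+b(R+\sigma)\big)f_0(m).$$

The choice $b=0$ gives the first assertion, because $0\le f_0(m)\le f_0(a)$. If $R>1$, the choice $b=(R-1)/(R+\sigma)\in(0,1)$ removes the last term. Since $b/(1+b)=p$, this proves (3.5). □

### A.2 Proof of Proposition 3.7

In both iterations, the map is an $\alpha$-contraction of $\mathscr D$ and $\|x(1)\|\le\|F(0)\|+n\tau\le2\|F(0)\|$. Since $2\alpha^T\le\theta$,
$$\|F(x(T))-F(x(T-1))\|\le2\alpha^T\|F(0)\|\le\tau.$$
Together with $F(x(T))\in\mathscr D$, this gives $x(T)\preceq F(x(T))$ for the first iteration and $x(T)\succeq F(x(T))$ for the second.

Let $E_j=\|\hat x^j-x^j\|$ and $W_j=(n+1)\tau+\sum_{k\le j}E_k$. During stage $j$,
$$\|x(t+1)-x^j\|\le\alpha\|x(t)-x^j\|+n\tau+\sum_{k<j}E_k.$$
Also $\|x^j\|\le\|F(x^j)\|\le\|F(0)\|+\alpha\|x^j\|$, so $\alpha^T\|x^j\|\le\tau/(1-\alpha)$. Therefore $E_j\le W_{j-1}/(1-\alpha)$ and $W_j\le2W_{j-1}/(1-\alpha)$. It follows that
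$$\Delta E_j\le\Delta(n+1)\tau\Big(\frac2{1-\alpha}\Big)^J=\frac{\varepsilon\delta}{2}\|F(0)\|\le\varepsilon f_0(x^1).$$
The last step uses $\|F(0)\|\le(1+\alpha)\|x^1\|$. □

### A.3 Proof of Theorem 3.9

We need a definition and two lemmas. Fix rational numbers $p,\eta\in(0,1)$. Let $Q=[0,1/N]^N$, so that $\|x\|\le1$ on $Q$.

**Definition A.1.** *A test function is a function $h:Q\to[0,\infty)$ with $h(0)=0$ and slopes in $[-p,1-p]$. It is flat if $h\le\eta$ on $Q$. It is peaked if $h(y)\ge p(1-p)-\eta$ for some $y\in Q$ with $\|y\|=p$.*

We also use a function $\psi:\mathbb R\to\mathbb R$ with slopes in $[0,1]$ such that
$$(s-\eta)^+\le\psi(s)\le s^+.$$
For piecewise linear instances, take $\psi(s)=s^+$. For smooth instances, take the convolution of $(s-3\eta/4)^+$ with a smooth probability density supported in $[-\eta/4,\eta/4]$. The smooth version vanishes for $s\le\eta/2$.

**Lemma A.2.** *Let $pN$ be an integer and let $S$ be a uniformly random subset of $\{1,\dots,N\}$ of size $pN$. With the smooth $\psi$, the function*
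$$h_S(x)=\psi\Big(\sum_{i\in S}x_i-p\sum_{i=1}^Nx_i\Big)$$
*is a peaked test function. For each fixed $x\in Q$, it vanishes in a neighborhood of $x$ with probability at least $1-e^{-\eta^2N/2}$.*

PROOF. The slopes are as required, and the peak is at $1/N$ times the indicator vector of $S$. Hoeffding's inequality [14] states that the sum of $k$ samples drawn without replacement from a list of numbers in $[0,1]$ exceeds its mean by $t$ or more with probability at most $e^{-2t^2/k}$. Apply it to the numbers $Nx_i$, with $k=pN$ and $t=\eta N/2$. □

**Lemma A.3.** *It is NP-hard to distinguish flat from peaked test functions given by explicit piecewise linear formulas.*

PROOF. We use the hardness of Label Cover [15, 16], in the regular form obtained in [10]. An instance consists of a bipartite graph $(U,V,E)$, regular on each side, and maps $\pi_e:\Sigma\to\Sigma'$ for $e\in E$. Labels $\ell_u\in\Sigma$ and $b_v\in\Sigma'$ satisfy the edge $e=(u,v)$ if $\pi_e(\ell_u)=b_v$. For every $\gamma_0>0$, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a fraction $\gamma_0$ can. The alphabet sizes and degrees depend only on $\gamma_0$. We take $\gamma_0=\eta^3/8$.

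Choose a positive integer $q$ with $pq$ an integer, and let $\Omega=\{1,\dots,q\}^\Sigma$. For $\ell\in\Sigma$ and $\omega\in\Omega$, let $\chi_\ell(\omega)=1-p$ if $\omega_\ell\le pq$, and $\chi_\ell(\omega)=-p$ otherwise. Under the uniform distribution on $\Omega$, these functions are orthogonal and have mean square $p(1-p)$.

Take $N=|U||\Omega|$ variables $x_{u,\omega}$ and define
$$s_{u,\ell}(x)=|U|\sum_{\omega}x_{u,\omega}\chi_\ell(\omega).$$
This is the inner product of $\chi_\ell$ with the function $\omega\mapsto Nx_{u,\omega}\in[0,1]$. Bessel's inequality gives
$$\sum_\ell s_{u,\ell}(x)^2\le1.\tag{A.3}$$
Let $h=\sum_{v\in V}h_v$, where
$$h_v(x)=\frac1{|E|}\max_{b\in\Sigma'}\sum_{e=(u,v)}\max\big(\{0\}\cup\{s_{u,\ell}(x):\pi_e(\ell)=b\}\big).$$
This formula has polynomial size, and $h\ge0=h(0)$. Maxima preserve bounds on slopes. Each of the $|E|/|U|$ edges at $u$ therefore contributes the interval $(|U|/|E|)[-p,1-p]$ to the range of slopes in $x_{u,\omega}$. So $h$ is a test function.

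Suppose that some labels $\ell_u,b_v$ satisfy all edges. Let $y_{u,\omega}=1/N$ if $\omega_{\ell_u}\le pq$, and $y_{u,\omega}=0$ otherwise. Then $\|y\|=p$ and $s_{u,\ell_u}(y)=p(1-p)$. Hence $h(y)\ge p(1-p)$ and $h$ is peaked.

Conversely, suppose that $h(x)>\eta$ for some $x$. Label each $v$ by a maximizing $b$ in $h_v(x)$. The resulting edge terms lie in $[0,1]$ and have average greater than $\eta$, so more than a fraction $\eta/2$ of them are at least $\eta/2$. By (A.3), each list $\{\ell:s_{u,\ell}(x)\ge\eta/2\}$ has at most $4/\eta^2$ elements. Label $u$ uniformly at random from its list, or arbitrarily if the list is empty. The expected fraction of satisfied edges exceeds $(\eta/2)(\eta^2/4)=\gamma_0$. Thus $h$ is flat whenever at most a fraction $\gamma_0$ of the edges can be satisfied. □

**From test functions to barriers.** For each part of the theorem, we construct from $h$ an instance $\Pi(h)$ with $n=\Theta(N)$ variables. Its box does not depend on $h$. Its objective and constraints involve $h$ only through its values at a bounded number of rescaled blocks of the variables. Given $c$ below the claimed barrier, we show that suitable parameters separate the optimal values for flat and for peaked $h$ by a factor greater than $c$.

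This suffices. NP-hardness follows from Lemma A.3, because the value of a $c$-approximation distinguishes the two cases.

For the query bound, fix the random bits of an algorithm that makes at most $T$ queries, and run it on $\Pi(0)$. Count its output as one more query. By Lemma A.2, except with probability $O((T+1)e^{-\eta^2N/2})$ over $S$, the instances $\Pi(h_S)$ and $\Pi(0)$ agree near all these points. In that event the run on $\Pi(h_S)$ is identical. Its output is either infeasible or no better than the optimum of the flat instance $\Pi(0)$, so it is not a $c$-approximation. Averaging over the random bits and then fixing $S$ gives Definition 3.8(1) for small enough $\gamma$.

**Part (a).** Take $p$ from (3.4). Then $0<p<1/2$ and
$$R(1-2p)=1+(\sigma-1)p.\tag{A.4}$$
Let
$$H(x)=(1-2p)(1-\|x\|)+2h(x).$$
Its slopes lie in $[-1,1]$, so $H$ is 1-Lipschitz and $0\le H\le2$. Let $K=\lceil2rN\rceil$. The variables are $x\in Q$ and $t\in[0,2r/K]^K$, and the constraints are
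$$x_i\le\frac1N,\qquad t_k\le\alpha t_k+\frac\alpha KH(x).\tag{A.5}$$
Since $\alpha(r+1)=r$, the right-hand side maps the box into itself. Its modulus is at most $\alpha$ in the 1-norm and at most $\alpha+\alpha N/K<1$ in the max norm.

Define
$$A=\|x\|+\frac\kappa\sigma\|t\|,\qquad B=\|x\|+\kappa\|t\|+(\sigma-1)\big(h(x)+p\|x\|-p\big),$$
and let $f_0=A+\psi(B-A)$. Then $f_0(0)=0$. The slopes of $f_0$ lie in $[1,\sigma]$ in the variables $x$ and in $[\kappa/\sigma,\kappa]$ in the variables $t$. This gives (3.2b) with $\delta=1$. It also gives (3.2c), because an increment $s$ raises $f_0$ by at most $\sigma A(s)\le\sigma f_0(s)$. For $\sigma=1$ we have $A=B$, and $f_0$ is linear.

For a given $x$, the greatest feasible $t$ has $t_k=rH(x)/K$, that is, $\kappa\|t\|=RH(x)$. At this point, (A.4) gives
$$B=1+(2R+\sigma-1)h(x),\qquad A\le1+\frac{2R}\sigma h(x)\le B.$$
Hence $B-\eta\le f_0\le B$ there. If $h$ is flat, then $\mathrm{OPT}\le1+O(\eta)$. If $h$ is peaked, then
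$$\mathrm{OPT}\ge1+(2R+\sigma-1)p(1-p)-O(\eta)=1+(R-1)(1-p)-O(\eta)=\Gamma-O(\eta).$$
The implied constants depend only on $R$ and $\sigma$. Taking $\eta$ small proves (a).

**Part (b).** Define $\beta$ by $1/\beta=1+1/(\alpha(1-p))$, and let $L=\lfloor\ln\kappa/\ln(1/\beta)\rfloor$. There are blocks $j=0,\dots,L$ of $N$ variables each. Block $j$ ranges over $\beta^jQ$, and we write it as $\beta^j\xi^j$ with $\xi^j\in Q$. The objective is $\sum_j\|\xi^j\|$. In the original variables it is linear, with weights $\beta^{-j}\in[1,\kappa]$.

Let $I(\xi)=\|\xi\|-h(\xi)/(1-p)$. Then $I(0)=0$ and the slopes of $I$ lie in $[0,1/(1-p)]$, so $I\ge0$. The constraints are
$$\beta^j\xi^j_i\le\frac{\beta^j}N\,\psi\Big(1-\sum_{k<j}I(\xi^k)\Big).$$
The right-hand side is nonincreasing and maps the box into itself. In the original variables, the slope of a constraint function of block $j$ with respect to a variable of block $k<j$ has absolute value at most $\beta^{j-k}/(N(1-p))$. All row and column sums of these bounds are at most
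$$\frac{\beta}{(1-\beta)(1-p)}=\alpha.$$
The map is thus an $\alpha$-contraction in both norms.

Let $h$ be flat, and let $j$ be the last nonzero block of a nonzero feasible point. Then $0<\|\xi^j\|\le(1-\sum_{k<j}I(\xi^k))^+$, so
$$\|\xi^j\|\le1-\sum_{k<j}\|\xi^k\|+\frac{L\eta}{1-p}.$$
Hence $\mathrm{OPT}\le1+L\eta/(1-p)$.

Let $h$ be peaked at $y$, so that $I(y)\le\eta/(1-p)$. Put $\lambda=1-\eta-L\eta/(1-p)$, which is positive for small $\eta$. Choose $\xi^j=\lambda y$ for $j<L$ and $\xi^L=\lambda\mathbf 1/N$. Since $I(\lambda y)\le I(y)$, every value of $\psi$ in the constraints is at least $\lambda$. The point is therefore feasible, and its value is $\lambda(1+pL)$. Taking $\eta$ small proves (b).

**Part (c).** Take a small rational $p$, and let $\eta=p^2$ and $H(x)=\psi(p-h(x))$. This function is 1-Lipschitz with values in $[0,1]$. On the box of part (a), minimize $\|x\|+\kappa\|t\|$ subject to
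$$x_i\ge0,\qquad t_k\ge\alpha t_k+\frac\alpha KH(x).$$
The self-map and contraction properties follow as for (A.5). For a given $x$, the least feasible cost is $\|x\|+RH(x)$.

If $h$ is flat, then $\mathrm{OPT}\ge R(p-2p^2)$. If $h$ is peaked, then $\mathrm{OPT}\le p+2Rp^2$. The quotient of these bounds is $R(1-2p)/(1+2Rp)$, which tends to $R$ as $p\to0$. This proves (c). □

**Remark A.4.** The NP-hardness in part (a) holds even when each constraint involves a bounded number of variables and each variable appears in a bounded number of constraints. The bounds depend on $\alpha,\kappa,\sigma$ and $c$. In the notation of Lemma A.3, write $H=\sum_vH_v$ with
$$H_v(x)=2h_v(x)+\frac{1-2p}{|E|}\sum_{(u,v)\in E}\Big(1-|U|\sum_\omega x_{u,\omega}\Big)\ge0.$$
Each edge $(u,v)$ contributes at most $|U|/|E|$ to the absolute slope of $H_v$ in $x_{u,\omega}$. The map $x\mapsto(H_v(x))_v$ is therefore 1-Lipschitz in the 1-norm. Each $H_v$ depends on at most a constant number $N_0$ of variables. Give each $v$ its own $K=\lceil2rN_0\rceil$ variables $t_k$, constrained as in (A.5) with $H_v$ in place of $H$. The greatest feasible $t$ still satisfies $\kappa\|t\|=RH(x)$, and the rest of the proof is unchanged.
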